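\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{FedAPP: Accelerated Federated Optimization under Partial Participation, With and Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated algorithms must make progress although only some of the $n$ clients take part in each round. For nonconvex $L$-smooth losses, FedADMM reaches an $\varepsilon$-stationary point in $\cO(L\Delta/(\hat p\varepsilon^2))$ rounds, where $\Delta$ is the initial gap and $\hat p$ is the smallest of the participation probabilities $p_i$. We strengthen this guarantee in two ways with one algorithm, FedAPP. First, we remove smoothness. For $G$-Lipschitz, $\ell$-weakly convex losses and independently participating clients, it needs $\cO\big((1+\frac1n(\sum_ip_i^{-2})^{1/2})\,\ell G\Delta/\varepsilon^3\big)$ rounds. For small $\varepsilon$ and $\ell\Delta\le G^2$, we prove that this is optimal up to a constant, whatever the $p_i$. Second, for smooth losses we replace $L$ by $\sqrt{L\ell}$ and show that only the $n\ell/L$ least available clients affect the rate. We give a nearly matching lower bound here too. Both upper bounds extend to every proper sampling scheme and to inexact local steps.
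\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{fedavg}, a server fits a model to data that stay with the clients who own them. Local computation is usually much cheaper than communication, so an algorithm is judged by the number of rounds it needs.

Several features of FL drive this number up. The clients' losses can be arbitrarily \emph{heterogeneous}. They are often \emph{nonconvex}, and robust losses are often \emph{nonsmooth} as well. Finally there is \emph{partial participation}: a round reaches only a random subset of the clients, and some are reached far less often than others.

Splitting methods such as FedPD~\cite{fedpd} and FedDR~\cite{feddr} need no bound on heterogeneity. Wang, Marella and Anderson~\cite{fedadmm} introduced FedADMM for the composite problem
\begin{equation}\label{eq:opt}
\min_{x\in\R^d}\ F(x)=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^nf_i,
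\end{equation}
and showed that it is equivalent to FedDR. Their convergence theorem gives $\cO(L\Delta/(\hat p\varepsilon^2))$ rounds under any proper sampling scheme. It requires every $f_i$ to be smooth, although the local proximal step does not, and it multiplies the largest curvature by the longest waiting time.

Our starting point is that the primal and dual updates of a FedADMM client together evaluate the gradient of a Moreau envelope. The server may therefore choose a penalty and a query point for each client separately. We tune both to the client's availability, inside an accelerated proximal point method that we call FedAPP. We obtain the following results.
\begin{enumerate}
\item For smooth $\ell$-weakly convex losses and every proper sampling scheme, we replace the coefficient $L/\hat p$ by
\[
\sqrt{L\ell}\,\Big(1+\frac{\sqrt{\chi/n}}{p_{[m/\chi]}}\Big)\ \le\ \frac{2\sqrt{L\ell}}{\hat p},\qquad m=\frac{n\ell}{L}.
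\]
Here $\chi\in[1,n]$ measures the correlation between clients, and $1/p_{[u]}$ is the root mean square of $1/p_i$ over the $u$ least available clients (Theorem~\ref{thm:smooth} and Corollary~\ref{cor:smooth}). Since $\ell=L$ is always admissible, this adds no hypothesis on the losses.
\item For losses that are only Lipschitz and weakly convex, we prove an $\cO(\varepsilon^{-3})$ bound that depends on the probabilities only through $\sum_ip_i^{-2}$ (Theorem~\ref{thm:nonsmooth}).
\item We prove lower bounds for randomized algorithms that make any fixed number of gradient and proximal calls per round (Theorem~\ref{thm:lower}). When $\chi=\cO(1)$, they match the nonsmooth bound up to a constant. They match the smooth bound up to a factor $\cO(\sqrt{1+\ln_+m})$, and up to a constant if the $p_i$ are equal.
\end{enumerate}

\subsection{Related Work}
\textbf{Federated learning:} The guarantee in~\cite{fedadmm} is inherited from~\cite{feddr}. Recent work on this family gives testable stopping rules for the local problems, still for smooth losses~\cite{dai}. With $S$ uniformly sampled clients per round, Scaffold~\cite{scaffold} lowers the factor $n/S$ to $(n/S)^{2/3}$. Recursive gradient estimators~\cite{sarah,spider,page} lower it to $1+\sqrt n/S$, and they can be run without periodic full participation~\cite{zerosarah,dasha}. Our gradient tracker is of this last kind. For $\ell=L$ and uniform sampling we only recover this known rate. Nonuniform sampling with periodic full gradients is analyzed in~\cite{horvath}.

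\textbf{Weak convexity:} Solving proximal subproblems by an accelerated method is a standard way to exploit $\ell\ll L$~\cite{carmonacc,rapgrad}. It spends a pass over all components on every subproblem. Condat and Richt\'arik~\cite{condat} use cocoercivity to show that PAGE with one sample per step tolerates step sizes of order $1/(L+\sqrt{nL\ell})$, and Lemma~\ref{lem:var} uses the same property. For one uniformly sampled client per round, these two approaches together give our smooth rate up to logarithms and initialization terms. Our gain is for larger cohorts and unequal probabilities; see Section~\ref{sec:ex}. Our subproblem solver builds on SAGA~\cite{saga} and on the negative momentum of Katyusha~\cite{katyusha,loopless}, which was combined with stored gradients in~\cite{ssnm,adiana}. Component-specific query points also appear in~\cite{ssnm}.

\textbf{Nonsmooth losses:} Stochastic proximal methods and FedProx need $\cO(\varepsilon^{-4})$ steps~\cite{davis,yuan}. Smoothing is known to give the exponent $3$ for convex-composite problems, including finite sums~\cite{paquette}; see also~\cite{bohm}. Moreau smoothing of convex components is used in~\cite{woodworth}. Thus the exponent in our upper bound is not new. To our knowledge, the sharp dependence on the probabilities and the matching federated lower bound are.

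\textbf{Lower bounds:} We use chains whose links alternate between two parties~\cite{arjevani,woodworth}, together with random rotations and a variant of the nonconvex chain of Carmon et al.~\cite{carmon}. Zhou and Gu~\cite{zhougu} treat smooth weakly convex finite sums for linear-span methods. Our second hard instance follows the idea of Peng, Tang and Jia~\cite{peng} of spreading a hidden direction over many components behind a smooth gate. They prove the $\sqrt n$ lower bound for $\ell=L$, counting single gradient calls. Recent lower bounds for weakly convex~\cite{lipan} and nonconvex-concave~\cite{wu} problems also count first-order calls, whereas we count rounds and allow proximal calls.

\section{Preliminaries and Problem Formulation}
In~\eqref{eq:opt}, each $f_i$ is finite on $\R^d$, and $g$ is proper, closed, convex and known to the server. Norms are Euclidean, $[n]=\{1,\dots,n\}$, $\ln_+=\max\{\ln,0\}$, and $\prox_{\gamma h}(x)=\arg\min_y\{h(y)+\|y-x\|^2/(2\gamma)\}$. The letter $C$ denotes a universal constant that may change from line to line.

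\begin{assume}\label{as:gap}
The initial point $a^0$ satisfies $F(a^0)-\inf F\le\Delta$, where $0<\Delta<\infty$.
\end{assume}
\begin{assume}\label{as:weak}\textbf{(Weak convexity)}
Each $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $\ell>0$.
\end{assume}
Each of our theorems uses just one of the next two assumptions.
\begin{assume}\label{as:smooth}\textbf{(Smooth case)}
Each $\nabla f_i$ is $L_i$-Lipschitz, where $L_i\ge\ell$. We write $L=\frac1n\sum_iL_i$.
\end{assume}
\begin{assume}\label{as:lip}\textbf{(Nonsmooth case)}
Each $f_i$ is $G$-Lipschitz.
\end{assume}

\begin{define}\textbf{($\varepsilon$-stationarity)}
Let
\[
\mathcal G(x)=3L\big(x-\prox_{g/(3L)}(x-\tfrac1{3L}\nabla f(x))\big),\qquad
\mathcal M(x)=4\ell\big(x-\prox_{F/(4\ell)}(x)\big).
\]
A random point $\hat x$ is $\varepsilon$-stationary if $\E\|\mathcal G(\hat x)\|^2\le\varepsilon^2$ in the smooth case, and if $\E\|\mathcal M(\hat x)\|^2\le\varepsilon^2$ in the nonsmooth case.
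\end{define}
For $g\equiv0$ we have $\mathcal G=\nabla f$, which is the criterion of~\cite{fedadmm}. The map $\mathcal M$ is the gradient of the Moreau envelope of $F$, the usual criterion without smoothness~\cite{davis}.

We say that $h$ has \emph{curvature in} $[\alpha,\beta]$ if $h-\frac\alpha2\|\cdot\|^2$ is convex and $h-\frac\beta2\|\cdot\|^2$ is concave. Its gradient is then $\max\{|\alpha|,|\beta|\}$-Lipschitz. For curvature in $[0,\beta]$ we have~\cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
\tfrac1{2\beta}\|\nabla h(y)-\nabla h(u)\|^2\le h(y)-h(u)-\langle\nabla h(u),y-u\rangle\le\tfrac\beta2\|y-u\|^2 .
\end{equation}

\section{Partial Participation and FedADMM}
\subsection{Proper sampling}
\begin{assume}\label{as:samp}
The sets $\cS_k$ of active clients are independent copies of a random set $\hat\cS\subseteq[n]$ with $p_i=\mathbb P(i\in\hat\cS)>0$ for all $i$.
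\end{assume}
We number the clients so that $\hat p=p_1\le\dots\le p_n$. Fix $\chi\in[1,n]$ such that
\begin{equation}\label{eq:chi}
\E\Big\|\sum_i(\one_{i\in\hat\cS}-p_i)s_i\Big\|^2\le\chi\sum_ip_i(1-p_i)\|s_i\|^2\quad\text{for all vectors }s_1,\dots,s_n .
\end{equation}
By Cauchy--Schwarz, $\chi=n$ always works. One can take $\chi=1$ for independent clients, and $\chi=n/(n-1)\le2$ for a uniformly random subset of fixed size. Our rates involve
\[
\Xi^2=1+\frac{\chi}{n^2}\sum_{i=1}^n\frac1{p_i^2},\qquad
\frac1{p_{[u]}^2}=\frac1u\int_0^u\frac{dt}{p_{\lceil t\rceil}^2}\quad(0<u\le n).
\]
Pooling several rounds preserves~\eqref{eq:chi}.

\begin{lem}\label{lem:pool}
Let $\xi_i$ indicate that client $i$ lies in $\cS_1\cup\dots\cup\cS_T$, and let $\pi_i=\E\xi_i=1-(1-p_i)^T$. Then
\[
\E\Big\|\sum_i(\xi_i-\pi_i)s_i\Big\|^2\le\chi\sum_i\pi_i(1-\pi_i)\|s_i\|^2,\qquad\frac{1-\pi_i}{\pi_i^2}\le\frac1{T^2p_i^2}.
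\]
\end{lem}
\begin{proof}
The $k$-th increment $X_i^k$ of the martingale $\E[\xi_i\mid\cS_1,\dots,\cS_k]$ is a predictable multiple of $\one_{i\in\cS_k}-p_i$. Hence $\E\|\sum_iX_i^ks_i\|^2\le\chi\sum_i\E(X_i^k)^2\|s_i\|^2$ by~\eqref{eq:chi}. Summing over $k$ and using orthogonality of increments gives the first claim. The second follows from $1-\pi_i\le e^{-Tp_i}$ and $e^{-x}/(1-e^{-x})^2=(2\sinh(x/2))^{-2}\le x^{-2}$.
\end{proof}

\subsection{FedADMM}
In FedADMM with penalty $\eta$, an active client with multiplier $z_i$ receives the server model $\bar x$. With $u=\bar x-z_i/\eta$, its update can be written as
\begin{equation}\label{eq:admm}
x_i^+\approx\prox_{f_i/\eta}(u),\qquad z_i^+=\eta(x_i^+-u).
\end{equation}
The server then applies $\prox_{g/\eta}$ to the average of the vectors $x_i+z_i/\eta$. Take $L_i\equiv L$, $g\equiv0$ and zero tolerances. Theorem~2 of~\cite{fedadmm} then bounds the average of $\E\|\nabla f(\bar x^k)\|^2$ over $K+1$ rounds by $C_1\Delta/(K+1)$. For the best admissible penalty, $C_1$ is of order $L/\hat p$.

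\section{From FedADMM to FedAPP}
\subsection{The local step as a gradient}
\begin{lem}\label{lem:env}
Let Assumptions~\ref{as:weak} and~\ref{as:lip} hold and let $\eta_i\ge2\ell$. The envelope $\tilde f_i(u)=\min_y\{f_i(y)+\frac{\eta_i}2\|y-u\|^2\}$ has curvature in $[-2\ell,\eta_i]$, and
\[
\nabla\tilde f_i(u)=\eta_i\big(u-\prox_{f_i/\eta_i}(u)\big),\qquad f_i-\frac{G^2}{2\eta_i}\le\tilde f_i\le f_i .
\]
\end{lem}
\begin{proof}
The function $\tilde f_i-\frac{\eta_i}2\|\cdot\|^2$ is a minimum of affine functions, so it is concave. The function $\tilde f_i(u)+\ell\|u\|^2$ is convex, because it is the minimum over $y$ of the jointly convex expression
\[
\big(f_i(y)+\tfrac\ell2\|y\|^2\big)+\tfrac{\eta_i-2\ell}2\|y-u\|^2+\tfrac\ell2\|y-2u\|^2 .
\]
Thus $\tilde f_i$ is differentiable, and its gradient at $u$ is that of the quadratic $f_i(y)+\frac{\eta_i}2\|y-\cdot\|^2$ touching it from above at $u$. The last claim follows from $f_i(y)\ge f_i(u)-G\|y-u\|$ and from the choice $y=u$.
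\end{proof}
So~\eqref{eq:admm} with penalty $\eta_i$ returns $-\nabla\tilde f_i(u)$. We describe FedAPP for smooth losses. In the nonsmooth case it is applied to the envelopes, and every gradient evaluation becomes the local step~\eqref{eq:admm}.

\subsection{Solving one proximal subproblem}
Define $\kappa_i=\chi L_i/(n\ell)$ and
\begin{equation}\label{eq:T}
\Gamma^2=\max\Big\{\sum_i\frac{\kappa_i\alpha_i}{p_i^2}:\ 0\le\alpha_i\le\kappa_i,\ \sum_i\alpha_i\le1\Big\},\qquad
T=\big\lceil8\sqrt{L/\ell}+2048\,\Gamma\big\rceil .
\end{equation}
Suppose that we have a point $a\in\operatorname{dom}g$, a center $\bar a$ and an estimate $v=\nabla f(a)+e$. We absorb the unknown error $e$ into the subproblem
\begin{equation}\label{eq:P}
P(x)=F(x)+\ell\|x-\bar a\|^2+\langle e,x\rangle=\frac1n\sum_i\phi_i(x)+\psi(x)+\langle e,x\rangle,
\end{equation}
where $\phi_i=f_i+\frac\ell2\|\cdot-a\|^2$ and $\psi=g+\ell\|\cdot-\bar a\|^2-\frac\ell2\|\cdot-a\|^2$. Each $\phi_i$ has curvature in $[0,2L_i]$. The function $\psi$ is $\ell$-strongly convex, and its proximal map costs one proximal step on $g$. Algorithm~\ref{alg:solve} works on $P$ for $T$ rounds.

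\begin{algorithm}[ht]
\caption{$\textsc{Solve}(a,\bar a,v)$}\label{alg:solve}
\begin{algorithmic}[1]
\State \textbf{Set} $\theta=4/T$, $\gamma=\theta/\ell$ and $q_i=\frac14\max\{p_i,1/T\}$.
\State \textbf{Initialize} the server with $x^0=y_i^0=w_i^0=a$ and $\bar z^0=v$.
\State \textbf{Let} $z_i^0=\nabla f_i(a)$, which client $i$ computes when it first appears.
\For{$k=0,\dots,T-1$}
\State sample $\cS_k$; let $u_i^k=\theta x^k+q_iw_i^k+(1-\theta-q_i)y_i^k$ for all $i$
\State $\rhd$ Client side (inactive clients keep $z_i^{k+1}=z_i^k$)
\State each $i\in\cS_k$ receives $a,u_i^k$, sets $z_i^{k+1}=\nabla\phi_i(u_i^k)$ and returns $z_i^{k+1}-z_i^k$
\State $\rhd$ Server side
\State $\hat v^k=\bar z^k+\frac1n\sum_{i\in\cS_k}(z_i^{k+1}-z_i^k)/p_i$, \quad $\bar z^{k+1}=\bar z^k+\frac1n\sum_{i\in\cS_k}(z_i^{k+1}-z_i^k)$
\State $x^{k+1}=\prox_{\gamma\psi}(x^k-\gamma\hat v^k)$
\State $y_i^{k+1}=u_i^k+\theta(x^{k+1}-x^k)$, \quad $w_i^{k+1}=(1-q_i)w_i^k+q_iy_i^k$ \ for all $i$
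\EndFor
\State \Return $a^+=\frac13a+\frac2{3T}\sum_{k=1}^Tx^k$
\end{algorithmic}
\end{algorithm}

The server stores one pair $(y_i,w_i)$ for each distinct value of $q_i$. These pairs differ, but all satisfy $y_i^{k+1}+w_i^{k+1}=y_i^k+w_i^k+\theta(x^{k+1}-y_i^k)$. Summing over $k$ shows that they have a common weighted average:
\begin{equation}\label{eq:bary}
y_i^T+w_i^T+\theta\sum_{k<T}y_i^k=2a+\theta\sum_{k=1}^Tx^k=6a^+\qquad\text{for every }i .
\end{equation}
This identity lets us give each client its own momentum and still control the objective at a single point.

\subsection{Tracking the gradient between subproblems}
An exact gradient for every subproblem would require waiting for the least available client. Algorithm~\ref{alg:main} instead updates the estimate from the clients that appear within $T$ further rounds. Its last $M$ epochs keep the center fixed, which turns proximity to a nearly stationary point into a small gradient.

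\begin{algorithm}[ht]
\caption{Federated Accelerated Proximal Point (FedAPP)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} $a^0$ and integers $N\ge1$, $M\ge0$. Set $\pi_i=1-(1-p_i)^T$.
\State \textbf{Initialize} $v_i^0=\nabla f_i(a^0)$ and $v^0=\frac1n\sum_iv_i^0$. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$.
\For{$t=0,\dots,\tau+M-1$}
\State $a^{t+1}=\textsc{Solve}(a^t,a^{\min\{t,\tau\}},v^t)$
\State $\rhd$ Client side, during $T$ further rounds (absent clients keep $v_i^{t+1}=v_i^t$)
\State on its first appearance, client $i$ computes $d_i^t=\nabla f_i(a^{t+1})-\nabla f_i(a^t)$
\State it sets $v_i^{t+1}=\nabla f_i(a^t)+d_i^t/\pi_i$ if $t<\tau$, and $v_i^{t+1}=v_i^t+d_i^t/\pi_i$ if $t\ge\tau$
\State $\rhd$ Server side
\State $v^{t+1}=v^t+\frac1n\sum_i(v_i^{t+1}-v_i^t)$
\EndFor
\State \Return $\hat x=a^{\tau+M}$
\end{algorithmic}
\end{algorithm}

In each round, an active client evaluates at most two gradients and exchanges $\cO(1)$ vectors. As in FedDR, the initialization involves every client once, and we do not count it. If it has to be carried out under Assumption~\ref{as:samp}, its expected length is at most $\sum_{k\ge0}\min\{1,n(1-\hat p)^k\}\le(2+\ln n)/\hat p$.

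\section{Theoretical Analysis}
\subsection{Convergence of FedAPP}
We allow every gradient computed by client $i$ to have an error of norm at most $\epsilon_i$. The errors are arbitrary, except that they cannot depend on future samples. From now on, $z_i^k$, $d_i^t$, $v_i^t$ and $v^t$ denote the values that the formulas give with exact gradients at the points actually visited. Since $\pi_i\ge p_i$, the computed $v_i^t$ is off by at most $(2M+3)\epsilon_i/p_i$. The sum defining $\bar z^k$ telescopes for each client. Hence the vector actually used by the server is
\begin{equation}\label{eq:est}
\hat v^k=\frac1n\sum_i\nabla\phi_i(u_i^k)+e+\zeta^k+b^k,\qquad
\zeta^k=\frac1n\sum_i\Big(\frac{\one_{i\in\cS_k}}{p_i}-1\Big)\big(\nabla\phi_i(u_i^k)-z_i^k\big),
\end{equation}
where $\zeta^k$ has conditional mean zero and
\[
\|b^k\|\le\bar\epsilon:=\frac{2M+7}n\sum_i\frac{\epsilon_i}{p_i}.
\]

The next two lemmas concern one call of \textsc{Solve} with fixed input, under Assumptions~\ref{as:weak}, \ref{as:smooth} and~\ref{as:samp}. Let $x^\star$ minimize $P$, and put $P^\star=P(x^\star)$, $\delta=P(a)-P^\star$ and $\bar\delta=\delta+\bar\epsilon^2/\ell$.

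\begin{lem}\label{lem:solve}
$\E[P(a^+)-P^\star]\le\bar\delta/2$.
\end{lem}
\begin{proof}
By~\eqref{eq:T}, we have $\theta\le\frac12$, $1-\theta-q_i\ge q_i$ and $4L\theta\gamma\le1$. Taking a single nonzero $\alpha_i$ shows that $\Gamma\ge\min\{\kappa_i,\sqrt{\kappa_i}\}/p_i$. So either $T\ge2048\kappa_i/p_i$ or $T^2\ge2048\kappa_i/p_i^2$, and in both cases
\begin{equation}\label{eq:q}
\frac{32\,\theta\gamma\chi L_i}{np_i}=\frac{512\,\kappa_i}{T^2p_i}\le q_i .
\end{equation}

\emph{Client inequality.} For the analysis only, let $\tilde w_i^0=a$, and let $\tilde w_i^{k+1}$ equal $y_i^k$ with probability $q_i$ and $\tilde w_i^k$ otherwise. The coins are independent of each other and of the whole run. Given the run, $\tilde w_i^k$ therefore has mean $w_i^k$. Let $\hat\phi_i^k$ be the linearization of $\phi_i$ at $u_i^k$, and put
\begin{align*}
V_i^k&=\E[\phi_i(y_i^k)+\phi_i(\tilde w_i^k)],\\
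A_i^k&=\E\|\nabla\phi_i(\tilde w_i^k)-\nabla\phi_i(u_i^k)\|^2+\E\|\nabla\phi_i(y_i^k)-\nabla\phi_i(u_i^k)\|^2 .
\end{align*}
Since $y_i^{k+1}=\theta x^{k+1}+q_iw_i^k+(1-\theta-q_i)y_i^k$, the upper bound in~\eqref{eq:coco} gives
\[
\E\phi_i(y_i^{k+1})\le\E\big[\theta\hat\phi_i^k(x^{k+1})+q_i\hat\phi_i^k(\tilde w_i^k)+(1-\theta-q_i)\hat\phi_i^k(y_i^k)+L_i\theta^2\|x^{k+1}-x^k\|^2\big].
\]
Apply the lower bound in~\eqref{eq:coco} to the two middle terms, and add the identity $\E\phi_i(\tilde w_i^{k+1})=(1-q_i)\E\phi_i(\tilde w_i^k)+q_i\E\phi_i(y_i^k)$. This yields
\[
V_i^{k+1}-V_i^k+\theta\E\phi_i(y_i^k)\le\E\big[\theta\hat\phi_i^k(x^{k+1})+L_i\theta^2\|x^{k+1}-x^k\|^2\big]-\frac{q_i}{4L_i}A_i^k .
\]
Summing over $k$ and using~\eqref{eq:bary} with Jensen's inequality, we obtain
\begin{equation}\label{eq:client}
6\E\phi_i(a^+)\le2\phi_i(a)+\sum_{k<T}\Big(\E\big[\theta\hat\phi_i^k(x^{k+1})+L_i\theta^2\|x^{k+1}-x^k\|^2\big]-\frac{q_i}{4L_i}A_i^k\Big).
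\end{equation}

\emph{Server inequality.} Write $R_k=\|x^k-x^\star\|^2$ and $\psi_e=\psi+\langle e,\cdot\rangle$. Optimality of $x^{k+1}$ gives
\[
\langle\hat v^k,x^{k+1}-x^\star\rangle+\psi(x^{k+1})-\psi(x^\star)\le\frac{R_k-R_{k+1}-\|x^{k+1}-x^k\|^2}{2\gamma}-\frac\ell2R_{k+1}.
\]
Insert~\eqref{eq:est}, and use $\hat\phi_i^k(x^\star)\le\phi_i(x^\star)$ and $\E\langle\zeta^k,x^k-x^\star\rangle=0$. Young's inequality, applied to $\langle\zeta^k,x^{k+1}-x^k\rangle$ and to $\langle b^k,x^{k+1}-x^\star\rangle$, gives
\begin{equation}\label{eq:server}
\E\Big[\frac1n\sum_i\hat\phi_i^k(x^{k+1})+\psi_e(x^{k+1})\Big]\le P^\star+\frac{\bar\epsilon^2}{2\ell}+\E\Big[\frac{R_k-R_{k+1}}{2\gamma}-\frac{\|x^{k+1}-x^k\|^2}{4\gamma}+\gamma\|\zeta^k\|^2\Big].
\end{equation}
Average~\eqref{eq:client} over $i$, add $6\psi_e(a^+)\le2\psi_e(a)+\theta\sum_{k<T}\psi_e(x^{k+1})$, and apply~\eqref{eq:server}. Since $\theta T=4$, $4L\theta\gamma\le1$ and $\frac\theta{2\gamma}R_0=\frac\ell2R_0\le\delta$, we get
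\begin{equation}\label{eq:comb}
6\,\E[P(a^+)-P^\star]\le3\delta+\frac{2\bar\epsilon^2}\ell+\sum_{k<T}\Big(\theta\gamma\,\E\|\zeta^k\|^2-\frac1n\sum_i\frac{q_i}{4L_i}A_i^k\Big).
\end{equation}

\emph{Variance.} Let $B_i^k=\E\|z_i^k-\nabla\phi_i(\tilde w_i^k)\|^2$, so that $B_i^0=0$. Condition on whether $i\in\cS_k$ and on the $k$-th coin. If $i$ is active, the new mean square is at most $A_i^k$. If $i$ is inactive, it equals $B_i^k$ when $\tilde w_i$ is kept, and it is at most $2B_i^k+4A_i^k$ when $\tilde w_i$ is replaced. Hence
\[
B_i^{k+1}\le(1-p_i)(1+q_i)B_i^k+(p_i+4q_i)A_i^k .
\]
The quantity $(p_i+4q_i)\sum_{j<T}[(1-p_i)(1+q_i)]^j$ is at most $8/3$ if $p_i\ge1/T$, and at most $2e^{1/4}$ otherwise. So $\sum_{k<T}B_i^k\le3\sum_{k<T}A_i^k$, and~\eqref{eq:chi} gives
\[
\sum_{k<T}\E\|\zeta^k\|^2\le\frac\chi{n^2}\sum_i\frac2{p_i}\sum_{k<T}(A_i^k+B_i^k)\le\frac{8\chi}{n^2}\sum_i\frac1{p_i}\sum_{k<T}A_i^k .
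\]
By~\eqref{eq:q}, the sum in~\eqref{eq:comb} is nonpositive.
\end{proof}

Any one local gradient can change by $L_i\|a^+-a\|$ during a call. Weak convexity limits how many can do so at once, and this is the origin of the two constraints in~\eqref{eq:T}.

\begin{lem}\label{lem:var}
With $d_i=\nabla f_i(a^+)-\nabla f_i(a)$, we have $\displaystyle\frac\chi{n^2}\sum_i\frac{1-\pi_i}{\pi_i^2}\E\|d_i\|^2\le\frac{\ell\bar\delta}6$.
\end{lem}
\begin{proof}
Let $D_i(x)=\phi_i(x)-\phi_i(x^\star)-\langle\nabla\phi_i(x^\star),x-x^\star\rangle$. Optimality of $x^\star$ and strong convexity of $\psi$ give
\[
P(x)-P^\star\ge\frac1n\sum_iD_i(x)+\frac\ell2\|x-x^\star\|^2 .
\]
Monotonicity of $\nabla\phi_i$ and~\eqref{eq:coco} give $\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le4L_iD_i(x)+\ell^2\|x-x^\star\|^2$. Use these bounds at $x=a$ and $x=a^+$. Since $\ell\le L_i$, Lemma~\ref{lem:solve} yields
\[
\frac1n\sum_i\frac{\E\|d_i\|^2}{L_i}\le12\bar\delta,\qquad\E\|d_i\|^2\le L_i^2\,\E\|a^+-a\|^2\le\frac{6L_i^2\bar\delta}\ell .
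\]
If $\bar\delta=0$ we are done. Otherwise $\alpha_i=\E\|d_i\|^2/(12nL_i\bar\delta)$ is feasible in~\eqref{eq:T}, so $\frac\chi{n^2}\sum_i\E\|d_i\|^2/p_i^2\le12\ell\Gamma^2\bar\delta$. Lemma~\ref{lem:pool} and $T^2\ge72\Gamma^2$ complete the proof.
\end{proof}

\begin{thm}\label{thm:smooth}\textbf{(Smooth losses)}
Let Assumptions~\ref{as:gap}, \ref{as:weak}, \ref{as:smooth} and~\ref{as:samp} hold, and let $M=\lceil2\ln(L/\ell)\rceil$. Then FedAPP uses at most $2T(N+M)$ rounds, with $T$ as in~\eqref{eq:T}, and
\[
\E\|\mathcal G(\hat x)\|^2\le C\Big(\frac{\ell\Delta}N+\frac L\ell\,\bar\epsilon^2\Big).
\]
\end{thm}
\begin{proof}
Put $e_i^t=v_i^t-\nabla f_i(a^t)$ and $e^t=\frac1n\sum_ie_i^t$. Let $P_t$ be the subproblem~\eqref{eq:P} of epoch $t$, with minimizer $x_t^\star$. Write
\[
\delta_t=P_t(a^t)-\min P_t,\qquad\delta_t'=P_t(a^{t+1})-\min P_t,\qquad\bar\delta_t=\delta_t+\bar\epsilon^2/\ell .
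\]
Let $\xi_i$ indicate that client $i$ appears in the tracking rounds of the epoch under discussion.

\emph{Moving center.} As $\tau$ is independent of the run, we may analyze $N$ epochs that all follow the rule for $t<\tau$. In such an epoch,
\[
e_i^{t+1}=(1-\pi_i)e_i^t+(\xi_i-\pi_i)s_i^t,\qquad s_i^t=d_i^t/\pi_i-e_i^t,
\]
and $(\xi_i)_i$ is independent of $(e_i^t,s_i^t)_i$. We claim that $\E\|\sum_i\alpha_ie_i^t\|^2\le\chi\sum_i\alpha_i^2\E\|e_i^t\|^2$ for all $\alpha\in\R^n$. This holds for $t=0$, because $e_i^0=0$. If it holds for $t$, then Lemma~\ref{lem:pool} gives
\[
\E\Big\|\sum_i\alpha_ie_i^{t+1}\Big\|^2\le\chi\sum_i\alpha_i^2\big[(1-\pi_i)^2\E\|e_i^t\|^2+\pi_i(1-\pi_i)\E\|s_i^t\|^2\big]=\chi\sum_i\alpha_i^2\E\|e_i^{t+1}\|^2,
\]
which proves the claim. For a single client, Young's inequality gives
\begin{align*}
\E\|e_i^{t+1}\|^2&=(1-\pi_i)\E\|e_i^t-d_i^t\|^2+\frac{(1-\pi_i)^2}{\pi_i}\E\|d_i^t\|^2\\
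&\le\Big(1-\frac{\pi_i}2\Big)\E\|e_i^t\|^2+\frac{3(1-\pi_i)}{\pi_i}\E\|d_i^t\|^2 .
\end{align*}
Summing over $t$, and then using the claim and Lemma~\ref{lem:var}, we find
\begin{equation}\label{eq:track}
\sum_{t<N}\E\|e^t\|^2\le\frac{6\chi}{n^2}\sum_{t<N}\sum_i\frac{1-\pi_i}{\pi_i^2}\E\|d_i^t\|^2\le\ell\sum_{t<N}\E\bar\delta_t .
\end{equation}
The definition of $P_t$ gives
\[
F(a^{t+1})-F(a^t)=\delta_t'-\delta_t-\langle e^t,a^{t+1}-a^t\rangle-\ell\|a^{t+1}-a^t\|^2\le\delta_t'-\delta_t+\frac{\|e^t\|^2}{4\ell}.
\]
By Lemma~\ref{lem:solve} and~\eqref{eq:track}, it follows that $\frac14\sum_{t<N}\E\bar\delta_t\le\Delta+N\bar\epsilon^2/\ell$. Hence, for any value of $M$,
\begin{equation}\label{eq:phase1}
\max\big\{\ell\,\E\bar\delta_\tau,\ \E\|e^\tau\|^2\big\}\le4\Big(\frac{\ell\Delta}N+\bar\epsilon^2\Big).
\end{equation}

\emph{Fixed center.} For $t=\tau+j$ with $j\ge0$, the increment $h^t=e^{t+1}-e^t=\frac1n\sum_i(\xi_i/\pi_i-1)d_i^t$ has mean zero given everything before the tracking rounds. Lemmas~\ref{lem:pool} and~\ref{lem:var} give $\E\|h^t\|^2\le\ell\,\E\bar\delta_t/6$. Since $P_{t+1}=P_t+\langle h^t,\cdot\rangle$ and $P_t$ is $\ell$-strongly convex,
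\[
\delta_{t+1}\le\delta_t'+\langle h^t,a^{t+1}-x_t^\star\rangle+\frac{\|h^t\|^2}{2\ell}.
\]
Thus $\E\bar\delta_{t+1}\le\frac7{12}\E\bar\delta_t+\bar\epsilon^2/\ell$, and so $\E\bar\delta_{\tau+j}\le(\frac7{12})^j\,\E\bar\delta_\tau+3\bar\epsilon^2/\ell$. We have $(\frac7{12})^M\le\ell/L$ and $M\le2L/\ell$, and the increments $h^t$ are orthogonal in mean square. Therefore
\begin{equation}\label{eq:phase2}
L\,\E\delta_{\tau+M}+\E\|e^{\tau+M}-e^\tau\|^2\le C\Big(\frac{\ell\Delta}N+\frac L\ell\bar\epsilon^2\Big).
\end{equation}
The function $P_{\tau+M}-g$ is $3L$-smooth. A proximal gradient step of size $1/(3L)$ from $\hat x$ lowers $P_{\tau+M}$ by at least $1/(6L)$ times the squared norm of its gradient mapping. That norm is thus at most $\sqrt{6L\delta_{\tau+M}}$. Since the proximal map is nonexpansive,
\[
\|\mathcal G(\hat x)\|\le\sqrt{6L\delta_{\tau+M}}+\|e^{\tau+M}\|+2\ell\|\hat x-a^\tau\|.
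\]
Passing through $x^\star_{\tau+M}$ and $x^\star_\tau$ and using strong convexity gives
\[
\ell\|\hat x-a^\tau\|\le\sqrt{2\ell\delta_{\tau+M}}+\|e^{\tau+M}-e^\tau\|+\sqrt{2\ell\delta_\tau}.
\]
The theorem now follows from~\eqref{eq:phase1} and~\eqref{eq:phase2}.
\end{proof}

If $L_i\equiv L$ and $m=n\ell/L$, then $\kappa_i=\chi/m$. The maximum in~\eqref{eq:T} is attained by filling up the least available clients first, so $\Gamma=\sqrt{\chi/m}/p_{[m/\chi]}$.

\begin{coro}\label{cor:smooth}
Suppose in addition that $L_i\equiv L$, that $\varepsilon^2\le\ell\Delta/\ln(eL/\ell)$, and that $\bar\epsilon$ is at most a small constant times $\varepsilon\sqrt{\ell/L}$. Then FedAPP, with $N$ of order $\ell\Delta/\varepsilon^2$, finds an $\varepsilon$-stationary point within
\[
C\sqrt{L\ell}\,\Big(1+\frac{\sqrt{\chi/n}}{p_{[m/\chi]}}\Big)\frac\Delta{\varepsilon^2}
\]
rounds. For every proper sampling scheme, this is at most $2C\sqrt{L\ell}\,\Delta/(\hat p\varepsilon^2)$.
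\end{coro}

We next drop smoothness. Clients that rarely participate receive small penalties, so their losses are smoothed more.

\begin{thm}\label{thm:nonsmooth}\textbf{(Nonsmooth losses)}
Let Assumptions~\ref{as:gap}, \ref{as:weak}, \ref{as:lip} and~\ref{as:samp} hold. Given $\varepsilon>0$, set
\[
\eta=\frac{\ell G^2\Xi^2}{\varepsilon^2},\qquad\eta_i=\max\Big\{2\ell,\ \frac\eta{1+\chi/(np_i^2)}\Big\}.
\]
Run FedAPP on the envelopes $\tilde f_i$, with $(2\ell,\eta_i)$ in place of $(\ell,L_i)$, and with $N=\lceil\ell\Delta/\varepsilon^2\rceil$ and $M=0$. Let client $i$ compute its proximal points to within distance $\varepsilon p_i/\eta_i$. Then $\E\|\mathcal M(\hat x)\|^2\le C\varepsilon^2$, and the number of rounds is at most
\[
C\,\Xi\,\Big(\frac G\varepsilon+\sqrt\chi\Big)\frac{\ell\Delta}{\varepsilon^2}.
\]
\end{thm}
\begin{proof}
Let $\tilde F=\frac1n\sum_i\tilde f_i+g$. By Lemma~\ref{lem:env},
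\[
0\le F-\tilde F\le\frac{G^2}{2n}\sum_i\frac1{\eta_i}\le\frac{G^2\Xi^2}{2\eta}=\frac{\varepsilon^2}{2\ell}\quad\text{on }\operatorname{dom}g .
\]
So the initial gap of $\tilde F$ is at most $\Delta+\varepsilon^2/(2\ell)$. The gradient errors are at most $\epsilon_i=\varepsilon p_i$, so $\bar\epsilon=7\varepsilon$. Now~\eqref{eq:phase1} gives $\ell\,\E\delta_\tau+\E\|e^\tau\|^2\le C\varepsilon^2$.

Let $x^\circ$ minimize $F+2\ell\|\cdot-\hat x\|^2$, and let $\tilde x$ minimize $\tilde F+2\ell\|\cdot-\hat x\|^2$. Both functions are $2\ell$-strongly convex. The point $\tilde x$ minimizes the first to within $\varepsilon^2/(2\ell)$, and the second equals $P_\tau-\langle e^\tau,\cdot\rangle$. Hence
\[
\|\hat x-x^\circ\|\le\|\hat x-x_\tau^\star\|+\|x_\tau^\star-\tilde x\|+\|\tilde x-x^\circ\|\le\sqrt{\delta_\tau/\ell}+\frac{\|e^\tau\|}{2\ell}+\frac\varepsilon\ell .
\]
Since $\mathcal M(\hat x)=4\ell(\hat x-x^\circ)$, the first claim follows.

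For the round count, note that now $\kappa_i=\chi\eta_i/(2n\ell)$. If $\eta_i>2\ell$, then $\kappa_i/p_i^2\le\eta/(2\ell)$. Otherwise $\kappa_i=\chi/n$. In~\eqref{eq:T}, use $\sum_i\alpha_i\le1$ for clients of the first kind and $\alpha_i\le\kappa_i$ for the rest. This gives $\Gamma^2\le\eta/(2\ell)+\chi\Xi^2$. Also $\eta_i\le2\ell+\eta$, so $T\le C\Xi(G/\varepsilon+\sqrt\chi)$. The algorithm uses $2T\tau\le2T\ell\Delta/\varepsilon^2$ rounds.
\end{proof}

\subsection{Lower bounds}
\begin{define}\label{def:alg}
A $K$-round algorithm has an initial round in which all clients are active, followed by $K$ rounds sampled as in Assumption~\ref{as:samp}. An active client sees everything computed by anyone in earlier rounds and makes at most $Q$ adaptive oracle calls. A call returns $(f_i(x),\nabla f_i(x))$ or $\prox_{f_i/\eta}(x)$, for any chosen $x$ and $\eta>\ell$. The algorithm knows $g$ and the sampling scheme, may use shared randomness, and outputs any measurable function of what it has seen.
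\end{define}
Our hard losses are differentiable, so the oracle is well defined in both cases below.

\begin{thm}\label{thm:lower}\textbf{(Lower bounds)}
There is a universal $c>0$ with the following property. Fix $n\ge2$, a proper sampling scheme and $Q<\infty$. In each case below there is a dimension in which every $K$-round algorithm fails to return an $\varepsilon$-stationary point on some instance satisfying Assumptions~\ref{as:gap} and~\ref{as:weak} with $a^0=0$.
\begin{enumerate}
\item[(a)] The losses are $G$-Lipschitz, $\ell\Delta\le G^2$, $\varepsilon\le c\min\{G/n,\sqrt{\ell\Delta}\}$, and
\[
K\le c\Big(1+\frac1n\Big(\sum_ip_i^{-2}\Big)^{1/2}\Big)\frac{\ell G\Delta}{\varepsilon^3}.
\]
\item[(b)] The losses are $L$-smooth with $L\ge\ell$, $g\equiv0$, $\varepsilon^2\le c\ell\Delta/n$, and, with $m=n\ell/L$,
\[
K\le c\sqrt{L\ell}\,\Big(1+\frac1{p_{[m]}\sqrt{n(1+\ln_+m)}}\Big)\frac\Delta{\varepsilon^2}.
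\]
If all $p_i$ are equal, the term $\ln_+m$ can be omitted.
\end{enumerate}
\end{thm}

The instances are assembled from \emph{blocks}. A block consists of Lipschitz functions $h_0,\dots,h_s$ on $\R^D$ with Lipschitz gradients, disjoint groups of clients $I_1,\dots,I_s$, and a rule for revealing coordinates. Client $i$ holds $h^{(i)}=h_0+\frac n{|I_j|}h_j$ if $i\in I_j$, and $h^{(i)}=h_0$ if it is in no group. The objective of the block is
\[
\Phi(y)=\tfrac12\|y\|^2+\sum_{j=0}^sh_j(y)=\tfrac12\|y\|^2+\frac1n\sum_ih^{(i)}(y).
\]
The rule maintains a set $\cR\subseteq[D]$, initially empty, which depends only on who has been active. In each round it assigns a set $\cR_i\supseteq\cR$ to client $i$. After the round, the sets $\cR_i$ of the active clients are added to $\cR$.

We call $y$ \emph{quiet} for a set if its coordinates outside that set are negative and strictly increasing in the index. In both of our blocks, $h^{(i)}$ agrees on the points quiet for $\cR_i$ with a \emph{truncation}. This is a Lipschitz function of the coordinates in $\cR_i$ alone that obeys the same curvature bounds. Below, $N\ge4$ is a length parameter.

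\medskip\noindent\textbf{The chain.}
Let $J\ge1$ be an integer, let $D=(N+1)J$, and let $I_1,I_2$ partition $[n]$. Put $y_0=1$ and $H(t)=\int_0^t\min\{\max\{u,0\},1\}\,du$. With congruences taken modulo $2$, define
\begin{align*}
\tilde h_0(y)&=-2\sum_{k=1}^DH(y_k),\\
\tilde h_j(y)&=\max\Big\{\sum_{k\equiv j}\big(Jb_k(y_{k-1}-y_k)-\tfrac12b_k^2\big):\ 0\le b_k\le1,\ \sum_{k\equiv j}b_k^2\le J\Big\},\quad j=1,2,
\end{align*}
where $k$ ranges over $[D]$. Set $h_j(y)=\tilde h_j(\sqrt Jy)/J$ for $j=0,1,2$. Then $h_0$ is $3\sqrt N$-Lipschitz with curvature in $[-2,0]$. Links of equal parity involve disjoint coordinates, so $h_1$ and $h_2$ are $2J$-Lipschitz with curvature in $[0,2J^2]$.

If $\cR=[t]$ and $i\in I_j$, let $\cR_i=[t']$, where $t'=t+1$ if $t<D$ and $j\equiv t+1$, and $t'=t$ otherwise. The truncation drops all terms with $k>t'$. At a quiet point we have $H(y_k)=0$ for these $k$. A dropped link of $h_j$ has $k\ge t'+2$, so $y_{k-1}<y_k$ and the optimal $b_k$ is zero. Thus the truncation is exact there.

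The chain is \emph{finished} once $|\cR|\ge NJ$. This requires at least $NJ/2-1\ge NJ/4$ sampled rounds in which a member of $I_1$ is active.

\begin{lem}\label{lem:chain}
The chain satisfies $\Phi(0)-\inf\Phi\le2N$. If it is unfinished, then $\|\nabla\Phi\|\ge1/100$ within distance $1/2$ of every point that is quiet for $\cR$.
\end{lem}
\begin{proof}
Let $\Psi(y)=J\Phi(y/\sqrt J)=\frac12\|y\|^2+\sum_j\tilde h_j(y)$. We have $\Psi(0)\le J$, and $\Psi\ge-D$ because $\frac12t^2-2H(t)\ge-1$. This proves the first claim.

A quiet point of an unfinished chain has its last $J$ coordinates negative. So every point within distance $1/2$ of it has a coordinate of value at most $1/(2\sqrt J)$. It therefore suffices to rule out a point $y$ with $\min_ky_k\le\frac12$ at which $r=\nabla\Psi(y)$ has norm at most $\sqrt J/100$.

Let $b$ collect the maximizers at such a point, and set $b_k=r_k=0$ for $k\notin[D]$. Differentiating $\Psi$ gives, for $k\in[D]$,
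\begin{equation}\label{eq:force}
b_{k+1}=b_k+\frac{\vartheta(y_k)+r_k}J,\qquad\vartheta(t)=2H'(t)-t=\min\{|t|,2-t\}.
\end{equation}
Note that $|\vartheta(t)|$ is the distance from $t$ to $\{0,2\}$. Decreasing a positive $b_k$ is always feasible, so
\begin{equation}\label{eq:slope}
b_k>0\quad\Longrightarrow\quad y_{k-1}-y_k\ge b_k/J .
\end{equation}
With $\bar r_k=\frac1J\sum_{l=k-4J}^{k+4J-1}|r_l|$, we claim that
\begin{equation}\label{eq:grow}
b_k\le\max\big\{4\bar r_k,\ \tfrac23b_{k+4J},\ \tfrac23b_{k-4J}\big\}.
\end{equation}
Suppose that $b_k>4\bar r_k$, and first let $y_k\le2$. Since $\vartheta\ge0$ on $(-\infty,2]$, induction with~\eqref{eq:force} and~\eqref{eq:slope} shows that $b_l\ge\frac34b_k>0$, $l\le D$ and $y_l\le2$ for $k\le l\le k+4J$. The $4J$ numbers $y_k,\dots,y_{k+4J-1}$ are therefore spaced at least $3b_k/(4J)$ apart. At most $2J$ of them are closer than $\frac34b_k$ to $0$, and at most $J$ are that close to $2$. So at least $J$ of them have $\vartheta\ge\frac34b_k$, and~\eqref{eq:force} gives $b_{k+4J}\ge\frac32b_k$.

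If $y_k>2$, run the induction backwards. The numbers $y_{k-1},\dots,y_{k-4J}$ then exceed $2$, so their indices are positive because $y_0=1$. They have the same spacing, and $\vartheta<0$ on them. This gives $b_{k-4J}\ge\frac32b_k$ and proves~\eqref{eq:grow}.

From~\eqref{eq:grow} we get $\max_kb_k\le4\max_k\bar r_k\le4\sqrt{8/J}\,\|r\|\le0.12$. We also get $\|b\|^2\le16\|\bar r\|^2+\frac89\|b\|^2$, whence $\|b\|\le12\|\bar r\|\le96\|r\|<\sqrt J$. So all upper constraints on $b$ are slack, and $y_{k-1}-y_k\le b_k/J\le0.12/J$ for every $k$.

Choose $k_1$ with $y_{k_1}\le\frac12$, and let $k_0$ be the last index before $k_1$ with $y_{k_0}\ge1$. Then $k_1>k_0+J$, and $y_{k_0+1},\dots,y_{k_0+J}$ lie in $[0.88,1)$. Now~\eqref{eq:force} gives $b_{k_0+J+1}\ge0.88-0.01$, a contradiction.
\end{proof}

\noindent\textbf{The gate.}
Let $4\le s\le n$, $I_j=\{j\}$ for $j\in[s]$, and $D=Ns$. The coordinates are $y_{t,j}$, with \emph{stage} $t\in[N]$ and $j\in[s]$, in lexicographic order. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $h_0=0$, $Z_0=1$ and
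\[
Z_t=\sigma\Big(\frac4s\sum_j\sigma(4\sqrt s\,y_{t,j})-2\Big),\qquad h_j(y)=-\frac1{\sqrt s}\sum_{t=1}^NZ_{t-1}\tanh(y_{t,j}).
\]
The argument of the outer $\sigma$ has gradient norm at most $16\|\sigma'\|_\infty$ and Hessian norm at most $64\|\sigma''\|_\infty$. So $Z_t$ has gradient and Hessian bounded by $C$. Summands of $h_j$ of equal parity involve disjoint stages, so $h_j$ has curvature in $[-C/\sqrt s,C/\sqrt s]$.

If $t$ is the first stage not fully revealed, then $\cR_j=\cR\cup\{(t,j)\}$ for $j\le s$. In all other cases $\cR_i=\cR$. Whenever a round ends with at least $s/4$ coordinates of stage $t$ revealed, we reveal the whole stage. The truncation drops the summands with index greater than $t$. It is exact at quiet points, because there each stage $t'\ge t$ has at most $s/2$ positive coordinates, so that $Z_{t'}=0$.

The gate is \emph{finished} once $\cR=[D]$. This requires a total of at least $(N-1)s/4\ge Ns/8$ appearances of the clients $1,\dots,s$ in sampled rounds.

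\begin{lem}\label{lem:gate}
The gate satisfies $\Phi(0)-\inf\Phi\le N/2$. There is a universal $c_0\in(0,1/100]$ such that, if the gate is unfinished, $\|\nabla\Phi\|\ge c_0$ at every point that is quiet for $\cR$.
\end{lem}
\begin{proof}
Put $\Sigma_t=s^{-1/2}\sum_j\tanh(y_{t,j})$ and $\Sigma_{N+1}=0$. Then $\Phi=\sum_t(\frac12\|y_t\|^2-Z_{t-1}\Sigma_t)$ and $|\Sigma_t|\le\|y_t\|$, which proves the first claim. Next,
\[
\partial_{t,j}\Phi=y_{t,j}-\frac{Z_{t-1}\tanh'(y_{t,j})}{\sqrt s}-\Sigma_{t+1}\,\partial_{t,j}Z_t .
\]
If $y_{t,j}<0$, then $\partial_{t,j}Z_t=0$ and so $\partial_{t,j}\Phi\le y_{t,j}$. Thus the negative part of $y$ has norm at most $\|\nabla\Phi\|$, and $\Sigma_t\ge-\|\nabla\Phi\|$ for all $t$.

At a quiet point of an unfinished gate, $Z_N=0$. Let $t$ be the first index with $Z_t<1$. Then $Z_{t-1}=1$, and more than $s/4$ indices $j$ have $y_{t,j}<1/(4\sqrt s)$. For these $j$, the inequalities $\tanh'(u)\ge1-|u|$ and $\partial_{t,j}Z_t\ge0$ give
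\[
-\partial_{t,j}\Phi+\|\nabla\Phi\|\,\partial_{t,j}Z_t\ge\frac1{2\sqrt s}.
\]
Taking the norm over these indices yields $(1+\|\nabla Z_t\|)\|\nabla\Phi\|\ge\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: embedding a block.} Let $U\in\R^{d\times D}$ have orthonormal columns. For $\nu>0$, put
\[
Y(x)=U^\top x-\nu\sqrt{1+\|x\|^2}\,(D,D-1,\dots,1)^\top,\qquad\hat\Phi(x)=\tfrac12\|x\|^2+\sum_jh_j(Y(x)).
\]
The Jacobian of $Y$ is $U^\top+\cO(\nu)$, and its second derivatives are $\cO(\nu)$. In this step the implied constants depend on the block, but not on $x$, $d$ or $U$. For small enough $\nu$, the following hold.
\begin{enumerate}
\item[(i)] $Y$ is $2$-Lipschitz. Composition with $Y$ changes the Lipschitz and curvature bounds of the $h_j$ and of their truncations by at most $1/n$.
\item[(ii)] $\hat\Phi(0)-\inf\hat\Phi\le3N$.
\item[(iii)] If $\|\nabla\Phi(Y(x))\|\ge c_0$, then $\|\nabla\hat\Phi(x)\|\ge c_0/2$.
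\end{enumerate}
Property (i) follows from the chain rule for Lipschitz $C^2$ functions, and in general by mollification. For (ii) and (iii), note that $\nabla\hat\Phi(x)-x$ is bounded. So all points with $\|\nabla\hat\Phi(x)\|\le1$, including the minimizers, lie in a ball of radius $\cO(1)$. On that ball, $\hat\Phi(x)\ge\Phi(U^\top x)-\cO(\nu)$ and $U^\top\nabla\hat\Phi(x)=\nabla\Phi(Y(x))+\cO(\nu)$. Finally, $\hat\Phi(0)=\Phi(0)+\cO(\nu)$.

\emph{Step 2: assembling an instance.} Take finitely many blocks $\beta$, each acting on its own variable $x_\beta\in\R^d$ through an independent, uniformly random $U_\beta$. Choose positive weights $\omega_\beta$ that sum to one, and choose $\lambda\in(0,\ell]$. Set
\[
\rho_\beta^2=\frac{32\,\omega_\beta\varepsilon^2}{c_0^2\lambda^2},\qquad N=\Big\lfloor\frac{c_0^2\lambda\Delta}{96\,\varepsilon^2}\Big\rfloor,\qquad F(x)=\sum_\beta\lambda\rho_\beta^2\,\hat\Phi_\beta(x_\beta/\rho_\beta).
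\]
By (ii), $F(0)-\inf F\le\Delta$. Client $i$ receives $\sum_\beta\lambda\rho_\beta^2\,h_\beta^{(i)}(Y_\beta(x_\beta/\rho_\beta))$. The remaining term $\frac\lambda2\|x\|^2$ serves as $g$ in part (a), and is added to every loss in part (b). In Steps 4 and 5 we check that the losses and their truncations are $\ell$-weakly convex.

\emph{Step 3: unfinished blocks force failure.} Condition on the sampled sets and on the algorithm's randomness, so that all sets $\cR$ and $\cR_i$ are deterministic. Consider the idealized run in which every call is answered using the current truncation. By induction over rounds, the queries and proximal answers of client $i$ are functions of the columns indexed by its sets $\cR_i$. Likewise, the output is a function of the columns indexed by the final sets $\cR$.

Given those columns, any other column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. If $x$ is the scaled component $x_\beta/\rho_\beta$ of such a point, Chebyshev's inequality gives
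\[
\mathbb P\Big(|\langle u,x\rangle|\ge\tfrac\nu4\sqrt{1+\|x\|^2}\Big)\le\frac{16}{\nu^2(d-D)}.
\]
There are at most $2nQ(K+1)+1$ points. So for large $d$, with probability at least $3/4$, none of these events occurs. Then every $Y_\beta(x_\beta/\rho_\beta)$ is quiet for the relevant set. Quietness is an open condition, so each loss agrees with its truncation near each query and each proximal answer. Values and gradients therefore agree. Proximal answers agree too, since a local minimizer of a strongly convex function is its global minimizer. Hence the true run equals the idealized run, and its output $\hat x$ is quiet in every block.

On this event, let block $\beta$ be unfinished. Lemmas~\ref{lem:chain} and~\ref{lem:gate} and (iii) show that the $\beta$-component of $\nabla F(\hat x)$ has norm at least $c_0\lambda\rho_\beta/2$. For a chain, the same holds for
\[
\mathcal M(\hat x)=4\ell(\hat x-x^\circ)=\nabla F(x^\circ),\qquad x^\circ=\prox_{F/(4\ell)}(\hat x).
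\]
Indeed, if $\|\hat x_\beta-x_\beta^\circ\|\le\rho_\beta/4$, then Lemma~\ref{lem:chain} applies at $x^\circ$ by (i). Otherwise the component has norm at least $\ell\rho_\beta$.

Suppose that each block is unfinished with probability at least $1/2$. Then the expected squared stationarity measure is at least $\sum_\beta\frac14(c_0\lambda\rho_\beta/2)^2=2\varepsilon^2$. This is an average over the matrices $U_\beta$, so some fixed choice of them defeats the algorithm.

It remains to choose the blocks. Below, $c_1$ is a small universal constant and $c$ is much smaller than $c_1$. The hypotheses on $\varepsilon$ then ensure that $N\ge4$ and $J\ge1$. We write $\gtrsim$ for inequality up to a universal factor. It is enough to treat each summand in the bounds on $K$ separately.

\emph{Step 4: part (a).} Take $\lambda=c_1\ell$. We use only chains, so the losses and their truncations have curvature at least $-4\lambda\ge-\ell$.

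First use one chain, with $|I_1|=\lfloor n/2\rfloor$ and $J=\lfloor c_1G/\varepsilon\rfloor$. Each loss has Lipschitz constant at most $C\varepsilon(\sqrt N+J)\le C(\sqrt{c_1\ell\Delta}+c_1G)\le G$. The chain is unfinished unless $K\ge NJ/4\gtrsim\ell G\Delta/\varepsilon^3$.

Next let $\Pi=(\sum_ip_i^{-2})^{1/2}$, and use one chain for each client $\beta\in[n]$, with
\[
I_1=\{\beta\},\qquad\omega_\beta=\frac1{p_\beta^2\Pi^2},\qquad J_\beta=\Big\lfloor\frac{c_1G}{n\varepsilon\sqrt{\omega_\beta}}\Big\rfloor .
\]
The squared Lipschitz constant of $f_i$ is at most
\[
C\varepsilon^2\Big(N+\sum_\beta\omega_\beta J_\beta^2+n^2\omega_iJ_i^2\Big)\le C(c_1\ell\Delta+c_1^2G^2)\le G^2 .
\]
By Markov's inequality, chain $\beta$ is finished with probability at most $4Kp_\beta/(NJ_\beta)$. Since $J_\beta/p_\beta\ge c_1G\Pi/(2n\varepsilon)$ for every $\beta$, all these probabilities are at most $1/2$ unless $K\gtrsim(\Pi/n)\,\ell G\Delta/\varepsilon^3$.

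\emph{Step 5: part (b).} We use three instances, each with a single block.

The first is a chain with $|I_1|=\lfloor n/2\rfloor$, $J=\lceil\sqrt{L/\ell}\rceil$ and $\lambda=c_1\ell$. The curvature of the losses and truncations lies in $[-4\lambda,C\lambda J^2]\subseteq[-\ell,L]$. This instance forces $K\ge NJ/4\gtrsim\sqrt{L\ell}\,\Delta/\varepsilon^2$.

The second is a chain with $I_1=\{1\}$, $J=\lceil m^{-1/2}\rceil$ and $\lambda=c_1\min\{\ell,L/n\}$. The curvature lies in $[-4\lambda,C\lambda nJ^2]\subseteq[-\ell,L]$. By Markov's inequality, this instance forces
\[
K\gtrsim\frac{NJ}{p_1}\gtrsim\frac Ln\,\frac{\sqrt{\min\{m,1\}}}{p_1}\,\frac\Delta{\varepsilon^2}.
\]

The third is a gate with any integer $s\in[4,m]$ and $\lambda=c_1\sqrt sL/n$. The gate term of each of the first $s$ losses has curvature in $[-A,A]$, where $A=Cc_1L$. Add $\frac A2(\one_{i\le s}-s/n)\|x\|^2$ to $f_i$. These terms sum to zero and do not involve $U$, so Step 3 is unaffected. The curvature now lies in $[-As/n,2A+\lambda]\subseteq[-\ell,L]$, because $s\le m$. The clients $1,\dots,s$ appear at most $Ksp_s$ times in expectation, so this instance forces
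\[
K\gtrsim\frac N{p_s}\gtrsim\frac Ln\,\frac{\sqrt s}{p_s}\,\frac\Delta{\varepsilon^2}.
\]

Let $W=\sup_{0<u\le m}\sqrt u/p_{\lceil u\rceil}$. Use the second instance for $u<4$, and the third with $s=\lfloor u\rfloor$ otherwise. This gives $K\gtrsim(LW/n)\Delta/\varepsilon^2$. Splitting the integral at $\min\{m,1\}$, we find
\[
\frac m{p_{[m]}^2}=\int_0^m\frac{du}{p_{\lceil u\rceil}^2}\le W^2(1+\ln_+m),
\]
and $m/p_{[m]}^2=W^2$ when the $p_i$ are equal. Since $L\sqrt m/n=\sqrt{L\ell/n}$, part (b) follows.
\end{proof}

Combining the three theorems with the inequality $p_{[m/\chi]}^{-2}\le\chi\,p_{[m]}^{-2}$ gives the following.

\begin{coro}\label{cor:tight}
Let $\chi=\cO(1)$, as holds for independent clients with arbitrary probabilities and for uniform sampling. In the range of Theorem~\ref{thm:lower}(a), the optimal number of rounds for nonsmooth losses is
\[
\Theta\bigg(\Big(1+\frac1n\Big(\sum_ip_i^{-2}\Big)^{1/2}\Big)\frac{\ell G\Delta}{\varepsilon^3}\bigg).
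\]
For smooth losses and small $\varepsilon$, Corollary~\ref{cor:smooth} is optimal up to a factor $\cO(\sqrt{1+\ln_+(n\ell/L)})$. It is optimal up to a constant if $\ell\le L/n$ or if the $p_i$ are equal.
\end{coro}

\begin{remark}
These guarantees concern FedAPP, and we do not claim them for the unmodified FedADMM iteration. Unlike FedADMM, FedAPP uses the probabilities $p_i$ and a valid value of $\chi$. We have not tried to optimize the numerical constants.
\end{remark}

\section{Examples}\label{sec:ex}
We compare the guarantees on explicit sampling schemes. No experiments are reported.

\medskip\noindent\textbf{Uniform sampling:} Table~\ref{tab} lists the coefficient of $\Delta/\varepsilon^2$ for smooth losses when $S$ clients are drawn per round. For $S=\sqrt n$ and $\ell=L/\sqrt n$, each earlier entry is at least of order $L$. FedAPP gives $L/n^{1/4}$, which is optimal.

\begin{table}[ht]
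\centering
\begin{tabular}{ll}
\toprule
Method & Coefficient of $\Delta/\varepsilon^2$\\
\midrule
FedDR, FedADMM~\cite{feddr,fedadmm} & $Ln/S$\\
Scaffold~\cite{scaffold} & $L(n/S)^{2/3}$\\
Recursive estimators~\cite{spider,page,zerosarah,dasha} & $L(1+\sqrt n/S)$\\
Proximal point with an accelerated solver~\cite{rapgrad,katyusha} & $\ell n/S+\sqrt{L\ell}\,(1+\sqrt n/S)$, up to logarithms\\
FedAPP, and our lower bound & $\sqrt{L\ell}\,(1+\sqrt n/S)$\\
\bottomrule
\end{tabular}
\caption{Rounds under uniform sampling. A full gradient is counted as $n/S$ rounds.}\label{tab}
\end{table}

\noindent\textbf{A straggler, smooth losses:} Let the clients be independent, with $p_1=n^{-3/4}$ and $p_i=n^{-1/2}$ for $i\ge2$. Let $\ell=L/\sqrt n$. Then $p_{[m]}^{-2}\le2n$, so our coefficient is still $\cO(L/n^{1/4})$. The FedADMM coefficient is $Ln^{3/4}$, which is larger by a factor of order $n$.

\medskip\noindent\textbf{A straggler, nonsmooth losses:} Now let $p_1=1/n$ and keep the other probabilities. Then $\Xi\le\sqrt3$, so the rate is that of full participation. Separate penalties matter here. For small $\varepsilon$, a common penalty with the same smoothing error would make $T$ in~\eqref{eq:T} larger by a factor of order $\sqrt n$.

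\section{Conclusion}
We have extended the FedADMM guarantee to nonsmooth weakly convex losses, with the optimal dependence on the participation probabilities, and accelerated it for smooth losses. Our upper and lower bounds need not match when clients are strongly correlated. We also leave open the logarithmic gap in the smooth case and the nonsmooth lower bound for $\ell\Delta>G^2$.

\end{document}
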